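# Heterogeneous Autocorrelations in Short Gaussian Panels: The Exact Number of Periods Needed for Root-N Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long a panel must be for moments of heterogeneous autocorrelations to be estimable at the parametric rate when no model is specified for the dynamics. Each unit follows its own stationary Gaussian process with an unrestricted spectrum. With known unit means, the $p$-th power of the first-order autocorrelation has an exactly unbiased estimator with finite variance if and only if $T>4p-1+\sqrt{8p^2-4p+1}$. The mean therefore needs six periods, and the second moment thirteen. We give the criterion for every polynomial in the autocorrelations, show that it also decides whether root-$N$ estimation is possible with $T$ fixed, and find the minimax rate when it fails. With unknown unit means, one more period is needed for differenced data. For levels with geometrically decaying autocovariances, we obtain the minimax rate for the mean autocorrelation jointly in $N$ and $T$.

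## 1 Introduction

The persistence of prices, earnings, and productivity varies across economic units. Okui and Yanagi (2019) describe this variation without a model for the dynamics. They estimate the autocorrelations of every unit and report cross-sectional summaries, such as the mean and standard deviation. Each unit-level estimate has a bias of order $1/T$, which averaging over $N$ units does not reduce. Their root-$N$ theory therefore requires $N/T^2\to0$, or bounded $N/T^2$ after a half-panel jackknife.

We ask whether the bias can be removed altogether, with $T$ fixed and the autocovariance function still unrestricted. The difficulty is that an autocorrelation is a ratio, and its denominator differs across units. Without a restriction on the shape of the distribution, even the mean autocorrelation is unidentified for every fixed $T$ (Remark 1). We therefore study conditionally Gaussian series, the class that Okui and Yanagi use to illustrate their assumptions and in their simulations.

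The answer turns on the number of periods. Suppose first that the unit means are known. There is a function of six consecutive observations that has finite variance and expectation equal to the first-order autocorrelation, for every nonsingular stationary Gaussian process. No such function of five observations exists, even locally. The corresponding lengths for the second, third, and fourth powers are 13, 19, and 26. These are cases of an explicit criterion that covers all polynomials in the autocorrelations.

The same criterion governs estimation in the panel. When it holds, a cross-sectional average is unbiased and asymptotically normal as $N\to\infty$ with $T$ fixed. When it fails, no estimator attains the rate $N^{-1/2}$ uniformly. The loss is at most a power of $\log N$, and we determine the exponent.

The thresholds come from the geometry of linear filters. The only finite filters with exactly unit gain are pure delays, up to sign. However, filters with nearly unit gain are unusually abundant around a delay to the middle of the sample. Their volume determines the variance of the best unbiased estimator, and we evaluate it through the singularity of polynomial multiplication.

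**Paper organization.** Section 2 discusses related work. Sections 3 and 4 describe the setting and the estimator. Section 5 states the main results, Section 6 allows unknown means, and Section 7 concludes. Appendix A contains all proofs.

## 2 Related studies

The closest study is Okui and Yanagi (2019), whose parameters we adopt. Their approach extends the mean group estimator of Pesaran and Smith (1995) and uses the jackknife of Dhaene and Jochmans (2015). Jochmans and Weidner (2019) correct the leading bias of the associated distribution estimator. These corrections need $T$ to grow as a power of $N$. We impose Gaussianity, which Okui and Yanagi do not, and in return obtain exact unbiasedness with fixed $T$.

The fixed-$T$ literature specifies the dynamics. Robinson (1978) and Pesaran and Yang (2024) recover moments of a heterogeneous AR(1) coefficient from pooled autocovariances. The latter allow non-Gaussian errors but require the error variance to be independent of the coefficient. Mavroeidis, Sasaki, and Welch (2015) identify the distribution of AR coefficients under a completeness condition, and Tang and Yu (2026) do so using strictly exogenous covariates. Song, Lee, and Ng (2026) prove identification and consistency in Gaussian panels with a parametric covariance whose parameters have finite support. We allow every Toeplitz covariance matrix in a fixed range, with an arbitrary cross-sectional distribution.

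The bias of serial correlation coefficients goes back to Hurwicz (1950) and Marriott and Pope (1954). Olkin and Pratt (1958) construct unbiased estimators of a Gaussian correlation from independent replications, which a single time series does not supply. We know of no published unbiased estimator, or sample-size threshold, for an autocorrelation under an unrestricted spectrum.

Several of our tools are standard. Reducing unbiased estimation to a minimum-norm problem is due to Barankin (1949), and its link with root-$N$ estimability is studied by van der Vaart (1991). Our minimax lower bound matches moments as in Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Reflecting the roots of a filter without changing its gain is familiar from phase retrieval (Beinert and Plonka, 2015), and volume exponents of singular maps appear in Watanabe (2009). What is new is the evaluation of the minimum norms and the thresholds that follow.

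## 3 Settings

We observe $y_i=(y_{i1},\dots,y_{iT})'$ for $i=1,\dots,N$, where $T\ge2$. Write $d:=T-1$.

**Assumption 1.** The pairs $(y_i,\alpha_i)$ are i.i.d. Given the unobserved effect $\alpha_i$, the series $\{y_{it}\}$ is stationary and Gaussian with mean $\mu_i$ and autocovariances $\gamma_{k,i}$.

The autocorrelations are $\rho_{k,i}:=\gamma_{k,i}/\gamma_{0,i}$. The conditional covariance matrix $\Sigma_i$ of $y_i$ is the symmetric Toeplitz matrix with first row $(\gamma_{0,i},\dots,\gamma_{d,i})$. Let $\mathcal T$ be the set of positive definite $T\times T$ matrices of this form. Every member of $\mathcal T$ arises from a stationary process, by the Yule–Walker equations. Fix $0<\underline v<\bar v<\infty$ and define
$$\mathcal K_T:=\{\Sigma\in\mathcal T:\ \underline vI\preceq\Sigma\preceq\bar vI\}.$$

**Assumption 2.** $\Sigma_i\in\mathcal K_T$ almost surely.

The distribution $G$ of $\Sigma_i$ on $\mathcal K_T$ is unrestricted. Until Section 6 we take $\mu_i$ to be known and set it to zero.

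Let $q(x)=\sum_\beta q_\beta x^\beta$ be a nonconstant polynomial of degree $p$ on $\mathbb R^d$, in multi-index notation. The parameter of interest is
$$S:=E[\psi(\Sigma_i)],\qquad \psi(\Sigma):=q(\gamma_1/\gamma_0,\dots,\gamma_d/\gamma_0).$$
We write $E_\Sigma$ and $L^2(\Sigma)$ for the expectation and the $L^2$ space under $\mathcal N(0,\Sigma)$.

**Example 1.** The choice $q(x)=x_1$ gives the mean persistence $E(\rho_{1,i})$. Adding $x_1^2$ gives its cross-sectional variance, and $x_1x_2$ is needed for the covariance between two lags.

**Remark 1.** Gaussianity cannot simply be dropped. Let $y_{it}=s_{it}+s_{i,t-1}+B_{it}s'_{it}$, where the $s_{it}$ and $s'_{it}$ are independent random signs and the $B_{it}$ are independent Bernoulli$(\pi_i)$ variables. This series is bounded, centered, and 1-dependent. The law of $y_i$ given $\pi_i$ is a polynomial of degree at most $T$ in $\pi_i$, whereas $\rho_{1,i}=1/(2+\pi_i)$ is not a polynomial. Hence two distributions of $\pi_i$ with the same first $T$ moments can yield the same data and different values of $E(\rho_{1,i})$.

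## 4 Procedures

For $u=(u_0,\dots,u_d)$, define
$$r_0(u):=\sum_tu_t^2,\qquad r_k(u):=2\sum_tu_tu_{t+k}\quad(1\le k\le d),\qquad r:=(r_1,\dots,r_d).$$
Then $u'\Sigma u=\sum_{k=0}^d\gamma_kr_k(u)$. Equip polynomials in $u$ with the inner product under which distinct monomials are orthogonal and $\|u^\alpha\|^2=\alpha!$. Let $\mathcal H$ replace each monomial $u^\alpha$ by the product of probabilists' Hermite polynomials $\mathrm{He}_\alpha(y)$. This map is an isometry into $L^2(I)$.

Put $D_0:=0$ and $D_\beta:=(-1)^{|\beta|}q_\beta/(|\beta|-1)!$ for $\beta\neq0$. The estimator is built in three steps.

1. For $n=1,2,\dots$, find the homogeneous polynomial $P_n$ of degree $2n$ with the smallest norm subject to
$$\langle P_n,\ r_0^{\,n-|\beta|}r^\beta\rangle=(-2)^n(n-1)!\,\beta!\,D_\beta\qquad\text{for all }|\beta|\le n.\tag{1}$$
The constraints are linearly independent by Lemma 1(a), so this is a finite least-squares problem. It does not involve the data.

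2. Form the unit-level estimator
$$h_M(y):=q(0)+\sum_{n=1}^M(\mathcal HP_n)(y/\sqrt{\bar v}).$$

3. Compute $\hat S_M:=N^{-1}\sum_{i=1}^Nh_M(y_i)$.

For $q(x)=x_1$, the first term is $\{(T-1)\bar v\}^{-1}\sum_ty_ty_{t+1}$. The later terms correct for the difference between $\bar v$ and the unit's own variance.

Let $V_n:=\|P_n\|^2$. If $\sum_nV_n<\infty$, then $h_M$ converges in $L^2(\bar vI)$, and we may take $M=\infty$.

## 5 Asymptotic analysis

### 5.1 Existence of unbiased estimators

For a multi-index $\beta$ and $\theta\ge0$, define
$$\ell_\beta(\theta):=\sum_{k=1}^d(2\beta_k+1)\max(1,k\theta)-\theta\lfloor d^2/4\rfloor,\qquad \Lambda_T(\beta):=\min_{1\le j\le d}\ell_\beta(1/j).$$
Let $\Lambda_T(q)$ be the maximum of $\Lambda_T(\beta)$ over all $\beta\ne0$ with $q_\beta\neq0$.

**Theorem 1.**

(i) *If $\Lambda_T(q)<T$, there is a function $h:\mathbb R^T\to\mathbb R$ such that $E_\Sigma h^2<\infty$ and $E_\Sigma h=\psi(\Sigma)$ for every $\Sigma\in\mathcal T$.*

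(ii) *If $\Lambda_T(q)\ge T$, then for every $\Sigma_0\in\mathcal T$, no $h\in L^2(\Sigma_0)$ is unbiased for $\psi$ on a neighborhood of $\Sigma_0$ in $\mathcal T$.*

Part (i) needs no bounds on $\Sigma$. The criterion has a closed form unless $q$ involves the longest observable lags.

**Corollary 1.** *The condition*
$$T>4p-1+\sqrt{8p^2-4p+1}\tag{2}$$
*is necessary for $\Lambda_T(q)<T$. It is also sufficient if $q$ involves only lags $k\le T-2p+1$. In particular, for each $k\le T-1$, the autocorrelation $\rho_k$ has an unbiased estimator with finite variance if and only if $T\ge6$.*

| Degree $p$ | 1 | 2 | 3 | 4 | $p\to\infty$ |
|---|---|---|---|---|---|
| Smallest $T$ satisfying (2) | 6 | 13 | 19 | 26 | $\sim(4+2\sqrt2)p$ |

We briefly describe the proof. An unbiased estimator with finite variance exists exactly when $\sum_nV_n<\infty$. Lemmas 5 and 6 show that, for large $n$,
$$\frac{n^{-1+(\Lambda_T(q)-T)/2}}{C\log n}\ \le\ V_n\ \le\ n^{-1+(\Lambda_T(q)-T)/2+o(1)}.\tag{3}$$
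The lower bound loses only one logarithm, so the series also diverges when $\Lambda_T(q)=T$. This settles the borderline cases $(p,T)=(1,5)$ and $(2,12)$.

To see where (3) comes from, consider $q(x)=x_1$. The size of $V_n$ is governed by the unit vectors $u$ with $|r(u)|\le\delta=n^{-1/2}$, which are the filters with nearly flat gain. If $r$ were nonsingular at its zeros, this set would have volume of order $\delta^d$, and $V_n$ would be of order $n^{-1/2}$ for every $T$. In fact $r$ is locally equivalent to the multiplication of two polynomials. That map is singular, and the volume is larger by a factor of at least $\delta^{-\lfloor d^2/4\rfloor/d}$. Summability requires a gain of more than $\delta^{-1}$, which first occurs at $d=5$.

### 5.2 Minimax rate with fixed T

Define the minimax root mean squared error by
$$R_N:=\inf_{\tilde S}\sup_G\{E(\tilde S-S)^2\}^{1/2},$$
where $\tilde S$ ranges over all estimators and $G$ over all distributions on $\mathcal K_T$.

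**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $\mu_i=0$. Let $N\to\infty$ with $T$ fixed.*

(i) *If $\Lambda_T(q)<T$, then $R_N\asymp N^{-1/2}$. Moreover, $E(\hat S_\infty)=S$ and*
$$\sqrt N(\hat S_\infty-S)\leadsto\mathcal N\big(0,\operatorname{var}(h_\infty(y_i))\big).$$

(ii) *If $\Lambda_T(q)\ge T$, then $\sqrt N R_N\to\infty$ and*
$$R_N=N^{-1/2}(\log N)^{(\Lambda_T(q)-T)/4+o(1)}.$$

*In both cases, $\hat S_M$ with $M=\lceil C\log N\rceil$ attains the stated rate if $C$ is large enough. In case (i), it also satisfies $\hat S_M-\hat S_\infty=o_p(N^{-1/2})$.*

For $E(\rho_{1,i})$, the exponent of $\log N$ is $1/4$, $1/8$, and $1/12$ at $T=2,3,4$. At $T=5$ the exponent is zero, but the parametric rate is still unattainable.

The cross-sectional variance of $\rho_{1,i}$ is root-$N$ estimable if and only if $T\ge13$. Sufficiency follows from the delta method. For necessity, a root-$N$ estimator of the variance would let us estimate $E(\rho_{1,i}^2)$ at the rate available for $E(\rho_{1,i})$. Theorem 2 excludes this for $T\le12$, because $\Lambda_T(x_1^2)\ge\Lambda_T(x_1)+2$.

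Since $\hat S_\infty$ is an average of i.i.d. terms with finite variance, the usual standard errors and the cross-sectional bootstrap are valid for it. There is no bias for the bootstrap to miss.

## 6 Unknown heterogeneous means

We now let $\mu_i$ be unknown and arbitrarily related to the dynamics. Differencing removes $\mu_i$ and preserves stationarity and Gaussianity.

**Theorem 3.** *Suppose that Assumption 1 holds and that $\mu_i$ is unrestricted.*

(i) *Let $T\ge3$, and suppose that the conditional covariance matrix of the first differences lies in $\mathcal K_{T-1}$. For the mean of a polynomial $q$ in the autocorrelations of $\Delta y_{it}$, the minimax rates of Theorem 2 hold with $T-1$ in place of $T$.*

(ii) *Suppose that Assumption 2 holds and that $|\gamma_{l,i}|\le\bar ve^{-\lambda l}$ for all $l\ge1$, where $\lambda>0$. Let $q$ be a polynomial in the first $T_0-1$ autocorrelations with $\Lambda_{T_0}(q)<T_0$. There is an estimator of $S$ whose root mean squared error is at most*
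$$C(N^{-1/2}+e^{-\lambda T})\qquad\text{for all }N\ge1\text{ and }T\ge2T_0,$$
*where $C$ does not depend on $N$ or $T$. For $S=E(\rho_{1,i})$ and $T\ge12$, no estimator improves on this bound by more than a constant factor.*

By part (i), the mean autocorrelation of growth rates is root-$N$ estimable if and only if the panel has at least seven periods. By part (ii), the mean autocorrelation in levels is root-$N$ estimable if and only if $T\ge(\log N)/(2\lambda)-O(1)$. The jackknife theory of Okui and Yanagi (2019) requires $T\gtrsim\sqrt N$. The remaining term $e^{-\lambda T}$ is an identification limit: a random mean cannot be distinguished from dependence that outlasts the sample.

## 7 Conclusion

For conditionally Gaussian panels, we have determined which polynomial moments of the heterogeneous autocorrelations can be estimated at the parametric rate from a given number of periods. When this is possible, the small-$T$ bias can be removed exactly, with no model for the dynamics.

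**Future work.** Our results concern existence and rates, and we have not studied finite-sample performance. The variance of $h_\infty$ may be large near the threshold, and the estimator need not respect the range of the parameter. It would be useful to find the efficient choice of $h$ for a given $G$. We also do not know whether a bounded or scale-invariant unbiased estimator exists at the same thresholds.

## Appendix A: Proofs and technical lemmas

Section A.1 proves the theorems using the lemmas of Section A.2. The letter $C$ denotes constants that may change from line to line and never depend on $n$, $M$, or $N$.

For $z=(z_0,\dots,z_d)$, let $Z$ be the symmetric Toeplitz matrix with first row $z$, and write $z^\beta:=z_1^{\beta_1}\cdots z_d^{\beta_d}$. For $|z_0|<1$, the binomial series gives $\psi(I+Z)=q(0)+\sum_{n\ge1}\psi_n(z)$, where
$$\psi_n(z):=\sum_{1\le|\beta|\le n}(-1)^{n-|\beta|}\binom{n-1}{|\beta|-1}q_\beta\,z^\beta z_0^{\,n-|\beta|}.\tag{4}$$
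Put $K_{n,z}(u):=(u'Zu)^n/(2^nn!)$ and $\bar V_M:=\sum_{n\le M}V_n$.

We use two elementary facts. First, comparing densities shows that
$$E_\Sigma h^2\le(v^T/\det\Sigma)^{1/2}E_{vI}h^2\qquad\text{if }\Sigma\preceq vI.\tag{5}$$
Second, expansion in Legendre polynomials gives the following bound.

**(F)** On a fixed box, the sum of the absolute coefficients of a polynomial of degree at most $m$, where $m\ge1$, is at most $C^m$ times its $L^2$ norm.

### A.1 Proofs of theorems

#### A.1.1 Proof of Theorem 1

By (3), $\sum_nV_n<\infty$ if and only if $\Lambda_T(q)<T$.

(i) The series $h^{(1)}:=q(0)+\sum_n\mathcal HP_n$ converges in $L^2(I)$. By Lemma 2, it is unbiased for all $\Sigma\in\mathcal T$ with $\Sigma\prec2I$. Since $\psi$ is scale invariant, $h^{(v)}(y):=h^{(1)}(y/\sqrt v)$ belongs to $L^2(vI)$ and is unbiased for $\Sigma\prec2vI$.

We join these estimators by a Mittag-Leffler argument. For an integer $v\ge1$, the difference $\Delta_v:=h^{(v+1)}-h^{(v)}$ belongs to $L^2(vI)$ and has mean zero for Toeplitz $\Sigma\prec2vI$. By Lemma 2 after rescaling, each homogeneous term of its Hermite expansion has mean zero for every $\Sigma\in\mathcal T$. Choose a partial sum $t_v$ of this expansion with $\|\Delta_v-t_v\|_{L^2(vI)}\le2^{-v}$, and set
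$$h:=h^{(1)}+\sum_{v\ge1}(\Delta_v-t_v).$$
Given $\Sigma\in\mathcal T$, take an integer $v_0$ with $\Sigma\preceq v_0I$. Then
$$h=h^{(v_0)}-\sum_{v<v_0}t_v+\sum_{v\ge v_0}(\Delta_v-t_v).$$
By (5), the last series converges absolutely in $L^2(\Sigma)$, and hence almost everywhere. Every term other than $h^{(v_0)}$ has mean zero under $\Sigma$. Thus $h\in L^2(\Sigma)$ and $E_\Sigma h=\psi(\Sigma)$.

(ii) Suppose that such an $h$ exists. By the Cauchy–Schwarz inequality, $E_\Sigma|h|<\infty$ on the convex set $\{\Sigma\in\mathcal T:\Sigma\prec2\Sigma_0\}$. On this set $E_\Sigma h$ is real analytic, as is any integral in the interior of an exponential family. It therefore equals $\psi(\Sigma)$ throughout the set.

For small $v$, the set contains a neighborhood of $vI$, and $h\in L^2(vI)$. Rescale so that $v=1$. By Lemma 2, the degree-$2n$ component of $h$ satisfies (1) for every $n\ge1$. Hence $E_Ih^2\ge\sum_nV_n=\infty$, a contradiction. ∎

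#### A.1.2 Proof of Corollary 1

Let $|\beta|=p$ and $g:=2p-1$. Direct calculation gives
$$j\{\ell_\beta(1/j)-T\}=gj+\sum_{k>j}(2\beta_k+1)(k-j)-\lfloor d^2/4\rfloor\ \ge\ gj+\tfrac12(d-j)(d-j+1)-\lfloor d^2/4\rfloor,$$
with equality if $\beta_k=0$ for all $k>j$.

If $d<g$, the right-hand side increases in $j$ and is positive at $j=1$. Then both $\Lambda_T(\beta)<T$ and (2) fail.

If $d\ge g$, the right-hand side is minimized at $j=d-g+1=T-2p+1$. The minimum is $gd-g(g-1)/2-\lfloor d^2/4\rfloor$. For an integer $m$, we have $\lfloor d^2/4\rfloor>m$ if and only if $d^2>4m+1$. The minimum is therefore negative exactly when $(d-2g)^2>2g^2+2g+1$. Given $d\ge g$, this is (2).

This proves both claims for monomials of degree $p$. Monomials of lower degree face a weaker condition (2) and a weaker restriction on lags. ∎

#### A.1.3 Proof of Theorem 2

*Upper bound.* Rescale so that $\bar v=1$. For $\Sigma=I+Z\in\mathcal K_T$, we have $|z_0|\le1-\underline v$ and $|z_k|\le1$. By Lemma 2 and (4),
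$$|E_\Sigma h_M-\psi(\Sigma)|\le\sum_{n>M}|\psi_n(z)|\le C\sum_{n>M}n^p(1-\underline v)^n.$$
This is at most $1/N$ when $M=\lceil C\log N\rceil$ with $C$ large. By (5), $\operatorname{var}(h_M(y_i))\le C\bar V_M$. The mean squared error is thus at most $C\bar V_M/N+N^{-2}$, and (3) gives the stated rates.

In case (i), $h_\infty$ is unbiased with finite variance, so the ordinary central limit theorem applies. Also $N\operatorname{var}(\hat S_M-\hat S_\infty)\le C\sum_{n>M}V_n\to0$.

*Lower bound.* We use Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2). If the one-unit laws under $G_0$ and $G_1$ have $\chi^2$-divergence $O(1/N)$, then $R_N\ge|S(G_1)-S(G_0)|/C$. Mixing two matrices that have different values of $\psi$, with weights $1/2$ and $1/2\pm1/(4\sqrt N)$, gives $R_N\ge N^{-1/2}/C$. This completes case (i).

In case (ii), $\bar V_M\to\infty$. Rescale so that $\underline v<1<\bar v$. Then $I+Z\in\mathcal K_T$ for all $z\in[-\tau,\tau]^T$ if $\tau\le1$ is small. We construct a signed measure $\nu$ on this cube such that
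$$\int K_{n,z}\,d\nu=P_n\quad(1\le n\le M),\qquad\int K_{n,z}\,d\nu=0\quad(n=0\text{ or }M<n\le2M).\tag{6}$$

The minimum-norm solution $P_n$ lies in the span of the constraints. So $P_n=f_n^{[n]}$ for some $f_n=\sum_\beta f_{n,\beta}x^\beta$, in the notation of Lemma 3. The first part of (6) holds if
$$\int z_0^{\,n-|\beta|}z^\beta\,d\nu=2^n\beta!\,(n-|\beta|)!\,f_{n,\beta}.$$
Lemma 3(c) and Cauchy's estimate give $|f_{n,\beta}|\le C^n(V_n/\kappa_n)^{1/2}\le C^n/n!$. Hence these prescribed moments are at most $C^n$ in absolute value. We prescribe zero for the moments of degree $0$ and of degrees $M+1,\dots,2M$.

By (F), the resulting linear functional on polynomials of degree at most $2M$ has norm at most $(C_0/\tau)^M$ with respect to the supremum on the cube. Here $C_0$ does not depend on $\tau$. The Hahn–Banach and Riesz theorems provide $\nu$ with total variation $\|\nu\|\le(C_0/\tau)^M$.

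On the cube, (4) and Lemma 2 give $\|K_{n,z}\|+|\psi_n(z)|\le(C_1\tau)^n$ for $n\ge1$. Fix $\tau$ so small that $C_1\tau\le1/2$ and $C_0C_1^2\tau\le1/2$. Then
$$\sum_{n>2M}(C_1\tau)^n\|\nu\|\le1.$$
Let $L_z$ be the likelihood ratio of $\mathcal N(0,I+Z)$ to $\mathcal N(0,I)$. Since $\psi_n(z)=\langle P_n,K_{n,z}\rangle$, it follows from (6) that
$$\Big\|\int L_z\,d\nu\Big\|_{L^2(I)}\le\bar V_M^{1/2}+1,\qquad\int\psi(I+Z)\,d\nu\ge\bar V_M-1.$$

Take $M=\lfloor\eta\log N\rfloor$ and $t=(N\bar V_M)^{-1/2}$. For small fixed $\eta>0$ and large $N$, we have $t\|\nu\|\le1/2$. Then
$$G_0:=\tfrac12\delta_{\{z=0\}}+\tfrac12|\nu|/\|\nu\|,\qquad G_1:=G_0+t\nu$$
are probability measures. The density of $y_i$ under $G_0$ is at least half the $\mathcal N(0,I)$ density. So the $\chi^2$-divergence is at most $2t^2(\bar V_M^{1/2}+1)^2=O(1/N)$. Therefore
$$R_N\ge t(\bar V_M-1)/C\ge(\bar V_M/N)^{1/2}/C,$$
and (3) finishes the proof. ∎

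#### A.1.4 Proof of Theorem 3

(i) The upper bound follows by applying Theorem 2 to the differences.

For the lower bound, take the two distributions on $\mathcal K_{T-1}$ from the preceding proof. For $\Omega\in\mathcal K_{T-1}$, let $2w_k$ be the variance under $\Omega$ of a sum of $k$ consecutive terms, and set $\gamma_k:=\gamma_0-w_k$. The resulting $T\times T$ Toeplitz matrix gives the first differences the covariance $\Omega$. It is positive definite on vectors summing to zero, and hence positive definite for a large enough $\gamma_0$ common to all $\Omega$.

Draw $\mu_i\sim\mathcal N(0,s^2)$ independently of everything else. The law of $(y_{i1},\Delta y_i)$ is then within total variation $C/s$ of the product of $\mathcal N(0,s^2)$ and the law of $\Delta y_i$. Letting $s\to\infty$ for each $N$ shows that the two-point bounds for the differences also hold for the levels.

(ii) Put $L:=T-T_0\ge T_0$ and $x_{it}:=y_{i,t+L}-y_{it}$ for $t=1,\dots,T_0$. Given $\alpha_i$, the vector $x_i$ is centered and Gaussian, with Toeplitz covariances
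$$2\gamma_{k,i}-\gamma_{L+k,i}-\gamma_{L-k,i}.$$
The differencing vectors have disjoint supports, so this covariance matrix lies between $2\underline vI$ and $2\bar vI$. Its autocorrelations differ from $\rho_{k,i}$ by at most $Ce^{-\lambda T}$. With $h$ from Theorem 1 for length $T_0$, the estimator $N^{-1}\sum_ih(x_i)$ has bias at most $Ce^{-\lambda T}$. By (5), its variance is at most $C/N$.

For the lower bound, mixing white noise with a fixed nearby MA(1) process gives $N^{-1/2}/C$ as before. Next, let $v=(\underline v+\bar v)/2$ and $\varepsilon=\eta e^{-\lambda T}$, and compare two designs.

- In the first, $\mu_i\sim\mathcal N(0,\varepsilon)$ and the series is white noise with variance $v$.
- In the second, $\mu_i=0$ and $\gamma_{l,i}=v\mathbf 1(l=0)+\varepsilon\mathbf 1(l<T)$.

In the second design, $2\pi$ times the spectral density is within $2T\varepsilon$ of $v$. Both designs are therefore admissible for a small $\eta$ that does not depend on $T$. Both give $y_i\sim\mathcal N(0,vI+\varepsilon\mathbf 1\mathbf 1')$, while $E(\rho_{1,i})$ equals $0$ in the first and $\varepsilon/(v+\varepsilon)$ in the second. ∎

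### A.2 Technical lemmas

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^T$, and let $e_0,\dots,e_d$ be the coordinate vectors. For small $c\in\mathbb C^d$, put
$$u(c):=(1,c)\Big/\Big(1+\sum_kc_k^2\Big)^{1/2},\qquad\Theta(c):=r(u(c)).$$
For $0\le m\le d$ and $(a,b)\in\mathbb R^m\times\mathbb R^{d-m}$, define
$$A(\zeta):=1+\sum_ka_k\zeta^k,\qquad B(\zeta):=1+\sum_kb_k\zeta^k,\qquad A(\zeta)B(\zeta)=:1+\sum_{k=1}^dc_k(a,b)\zeta^k.$$
We measure $(a,b)$ by the weighted size $[a,b]:=\max_k\max(|a_k|^{1/k},|b_k|^{1/k})$.

**Lemma 1.**

(a) *The map $\Theta$ is biholomorphic near $0$, and it and its inverse preserve real points. For small real $c$, the sign of $\Theta_d(c)$ is that of $c_d$, and for every $k$,*
$$\max_{l\ge k}|\Theta_l(c)|\asymp\max_{l\ge k}|c_l|.$$

(b) *The zeros of $r$ on the sphere are $\pm e_0,\dots,\pm e_d$. Near $\pm e_m$, the sphere has smooth coordinates $(a,b)$, centered at zero, in which $r=\Theta(c(a,b))$.*

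(c) *The dilation $(a_k,b_k)\mapsto(\epsilon^ka_k,\epsilon^kb_k)$ multiplies $c_k$ by $\epsilon^k$ and Lebesgue measure by $\epsilon^{d(d+1)/2-m(d-m)}$. It multiplies the Jacobian determinant of $c(a,b)$ by $\epsilon^{m(d-m)}$.*

*Proof.* Part (a) follows from
$$\Theta_l(c)=2\Big(c_l+\sum_{t\ge1}c_tc_{t+l}\Big)\Big/\Big(1+\sum_kc_k^2\Big).$$

For (b), if the first and last nonzero entries of $u$ have indices $s<t$, then $r_{t-s}(u)\ne0$. This identifies the zeros. Near $e_m$, let $u$ be the normalized coefficient vector of $\zeta^mA(1/\zeta)B(\zeta)$. To first order, $u_{m-k}=a_k$ and $u_{m+k}=b_k$, so this is a chart. On the unit circle, this polynomial has the same modulus as $AB$. Since
$$\Big|\sum_tu_te^{\mathrm it\omega}\Big|^2=r_0(u)+\sum_{k\ge1}r_k(u)\cos k\omega,$$
we obtain $r=\Theta(c(a,b))$. The case of $-e_m$ follows because $r$ is even.

Part (c) follows by counting weights. ∎

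**Lemma 2.** *Let $h=\sum_{m\ge0}\mathcal HQ_m\in L^2(I)$, where $Q_m$ is homogeneous of degree $m$. If $\|Z\|<1$, then $L_z=\sum_n\mathcal HK_{n,z}$ in $L^2(I)$, and*
$$E_{I+Z}h=\sum_n\langle Q_{2n},K_{n,z}\rangle.$$
*For polynomial $h$, this identity holds whenever $I+Z\in\mathcal T$. Moreover, $\|K_{n,z}\|\le C(2\|Z\|)^n$. For $n\ge1$, the identity $\langle Q_{2n},K_{n,z}\rangle=\psi_n(z)$ holds for all $z$ if and only if $Q_{2n}$ satisfies (1).*

*Proof.* The Hermite generating function $e^{u'y-|u|^2/2}$ has expectation $e^{u'Zu/2}$ under $\mathcal N(0,I+Z)$. This gives the expectations of polynomials, and hence the Hermite coefficients of $L_z$. For $\|Z\|<1$, a Gaussian integral gives $E_IL_z^2=\det(I-Z^2)^{-1/2}<\infty$, and Parseval's identity gives the expansion of $E_{I+Z}h$. The norm bound follows by applying the formula for $E_IL_z^2$ to $Z/(2\|Z\|)$. Finally,
$$K_{n,z}=2^{-n}\sum_{|\beta|\le n}\frac{z_0^{\,n-|\beta|}z^\beta}{(n-|\beta|)!\,\beta!}\,r_0^{\,n-|\beta|}r^\beta.$$
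Comparing coefficients with (4) yields (1). ∎

For a real polynomial $f=\sum_\beta f_\beta x^\beta$ of degree at most $n$ on $\mathbb R^d$, define
$$f^{[n]}:=\sum_\beta f_\beta\,r_0^{\,n-|\beta|}r^\beta,\qquad Df:=\sum_\beta D_\beta\,\partial^\beta f(0),\qquad\|f\|_n^2:=\|f^{[n]}\|^2/\kappa_n.$$
Here $\kappa_n:=4^nn!\,(T/2)_n$, and $(s)_n$ is the rising factorial.

**Lemma 3.**

(a) *We have $V_n\asymp n^{-1-T/2}\sup_{f\ne0}(Df)^2/\|f\|_n^2$.*

(b) *We have $\int(f\circ r)^2d\sigma\le\|f\|_n^2$. If $\deg f\le\sqrt n$, then also $\|f\|_n^2\le C\int(f\circ r)^2d\sigma$.*

(c) *For $x$ in a fixed neighborhood of $0$ in $\mathbb C^d$, we have $|f(x)|\le Cn^{d/4}e^{Cn|x|^2}\|f\|_n$.*

*Proof.* (a) The constraints (1) say that $\langle P_n,f^{[n]}\rangle=(-2)^n(n-1)!\,Df$ for every $f$. The minimum squared norm is therefore
$$V_n=\frac{4^n\{(n-1)!\}^2}{\kappa_n}\sup_{f\neq0}\frac{(Df)^2}{\|f\|_n^2}.$$
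The prefactor is of order $n^{-1-T/2}$.

(b) Write $f^{[n]}=\sum_{l\le\deg f}r_0^{\,n-l}F_l$, where $F_l$ is harmonic and homogeneous of degree $2l$. We use the standard identity $\|F_l\|^2=4^l(T/2)_{2l}\int F_l^2d\sigma$ (Axler, Bourdon, and Ramey, 2001, Chapter 5). Multiplication by $r_0$ is adjoint to the Laplacian, and the Laplacian of $r_0^jF_l$ equals $4j(j-1+2l+T/2)r_0^{j-1}F_l$. Hence the summands are orthogonal, and
$$\|f\|_n^2=\sum_l\omega_{n,l}\int F_l^2d\sigma,\qquad\omega_{n,l}:=\prod_{j=0}^{l-1}\frac{n+T/2+j}{n-j}.$$
These weights are at least one, and they are bounded for $l\le\sqrt n$. Since $\int(f\circ r)^2d\sigma=\sum_l\int F_l^2d\sigma$, the claim follows.

(c) For $u\in\mathbb C^T$, the Cauchy–Schwarz inequality and the multinomial theorem give
$$|f^{[n]}(u)|\le\|f^{[n]}\|\,|u|^{2n}/\sqrt{(2n)!},$$
where $|u|$ is the Hermitian norm. Take $u=u(\Theta^{-1}(x))$. Then $r_0(u)=1$ and $f^{[n]}(u)=f(x)$. Also $|u|^2=1+2|\operatorname{Im}u|^2\le1+C|x|^2$. Stirling's formula gives $\kappa_n/(2n)!\asymp n^{d/2}$. ∎

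**Lemma 4.** *For every multi-index $\beta$ and every $\delta>0$,*
$$I_\beta(\delta):=\int_{\{\max_k|r_k|\le\delta\}}r^{2\beta}\,d\sigma\ \le\ C\delta^{\Lambda_T(\beta)}\log(2+1/\delta).$$

*Proof.* Since $\Lambda_T(\beta)>0$, it suffices to consider small $\delta$. By Lemma 1(b), the domain of integration then lies in the charts around the points $\pm e_m$. Fix $m$.

*Step 1: a submersion property.* Suppose that $(a,b)\ne0$ and $c_1=\dots=c_j=0$ for some $j\ge1$. Since $AB\ne1$, we have $c\neq0$ and $j<d$. We claim that $(c_1,\dots,c_j)$ is a submersion at $(a,b)$.

Consider the monic polynomials $\tilde A=\zeta^mA(1/\zeta)$ and $\tilde B=\zeta^{d-m}B(1/\zeta)$. Let $W=\tilde A\tilde B=\zeta^d+\sum_kc_k\zeta^{d-k}$, and let $U=\gcd(\tilde A,\tilde B)$. The differential of multiplication is the Sylvester map
$$(\dot A,\dot B)\mapsto\tilde B\dot A+\tilde A\dot B,\qquad\deg\dot A<m,\quad\deg\dot B<d-m.$$
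Its image consists of all multiples of $U$ of degree less than $d$.

Because $U^2$ divides $W$, the polynomial $U$ divides
$$d\cdot W-\zeta W'=\sum_kkc_k\zeta^{d-k}.$$
This polynomial is nonzero and has degree less than $d-j$. Thus $\deg U<d-j$, and the image contains monic polynomials of degrees $d-1,\dots,d-j$. Its projection onto the first $j$ coefficients is therefore surjective, which proves the claim.

*Step 2: the volume of a shell.* Let $\mathcal S:=\{1/2\le[a,b]\le1\}$. For $0<\eta_1\le\dots\le\eta_d$, we show that
$$\operatorname{Leb}\{(a,b)\in\mathcal S:\ |c_k|\le\eta_k\text{ for all }k\}\le C\prod_k\min(1,\eta_k).\tag{7}$$
By Step 1, for each $j$ the compact set $\mathcal S$ has a finite cover by neighborhoods on which $(c_1,\dots,c_j)$ is either bounded away from zero or part of a smooth coordinate system. Hence there is $\eta_*>0$ such that, whenever $\eta_j\le\eta_*$, the measure in (7) is at most $C\eta_1\cdots\eta_j$. Take the largest such $j$, or $j=0$ if there is none. The remaining factors in (7) are bounded below, so (7) follows.

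Now apply (7) with $\eta_k=C\delta/\epsilon^k$ and dilate, using Lemma 1(c). For $0<\epsilon\le1$, this gives
$$\operatorname{Leb}\{\epsilon/2\le[a,b]\le\epsilon,\ \max_k|c_k|\le C\delta\}\le C\epsilon^{-m(d-m)}\prod_k\min(\delta,\epsilon^k).$$

*Step 3: summation.* On this shell $|c_l|\le C\epsilon^l$. So Lemma 1(a) gives $|r_k|\le C\min(\delta,\epsilon^k)$ on its intersection with the domain of integration. Write $\epsilon=\delta^\theta$. Since $m(d-m)\le\lfloor d^2/4\rfloor$, the shell contributes at most $C\delta^{\ell_\beta(\theta)}$ to $I_\beta(\delta)$.

The function $\ell_\beta$ is piecewise linear with kinks at the points $1/j$. It is nonincreasing on $[0,1/d]$ and has slope at least one on $[1,\infty)$. Its minimum is thus $\Lambda_T(\beta)$. There are $O(\log(1/\delta))$ dyadic values $\epsilon>\delta$, and each contributes at most $C\delta^{\Lambda_T(\beta)}$. A dyadic value $\epsilon\le\delta$ contributes at most $C\delta^{\Lambda_T(\beta)}\epsilon/\delta$. Summing proves the lemma. ∎

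**Lemma 5.** *The lower bound in (3) holds.*

*Proof.* Choose $\beta\neq0$ with $q_\beta\ne0$ and $\Lambda_T(\beta)=\Lambda_T(q)=:\Lambda$. For an integer $s\ge2$, consider the Dirichlet kernel
$$J_s(t):=\frac{\sin\{(2s+1)\arcsin(t/2)\}}{(2s+1)t/2}.$$
It is a polynomial of degree $2s$ with $J_s(0)=1$, and $|J_s(t)|\le\min\{1,1/(s|t|)\}$ on $[-2,2]$. Fix an integer $L>\Lambda/2$ and let
$$f(x):=x^\beta\prod_{k=1}^dJ_s(x_k)^L,$$
where $s\asymp\sqrt n$ is chosen so that $\deg f\le\sqrt n$.

Every monomial of $f$ other than $x^\beta$ has an exponent $\beta'\ge\beta$ with $\beta'\neq\beta$. Such an exponent satisfies $\Lambda_T(\beta')\ge\Lambda+2$, so $q_{\beta'}=0$. Hence $Df=\beta!D_\beta\ne0$.

On the sphere, $|r_k|\le2$. Splitting according to the dyadic size of $s\max_k|r_k|$ and using Lemmas 3(b) and 4, we obtain
$$\|f\|_n^2\le C\sum_{i\ge0}2^{-2Li}I_\beta(2^i/s)\le Cs^{-\Lambda}\log s.$$
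The result follows from Lemma 3(a). ∎

**Lemma 6.** *The upper bound in (3) holds.*

*Proof.* Fix $\beta$ and let $\|f\|_n=1$. By Lemma 3(a), it suffices to prove that $|\partial^\beta f(0)|^2\le n^{\Lambda_T(\beta)/2+o(1)}$ uniformly in $f$. Let $j$ attain the minimum defining $\Lambda_T(\beta)$, and put
$$\delta:=n^{-1/2},\qquad\epsilon:=\delta^{1/j},\qquad\delta_k:=\min(\delta,\epsilon^k).$$
Define $\tilde f(w):=f(\delta_1w_1,\dots,\delta_dw_d)$ and $\mathcal B:=[-1,1]^{d-1}\times[-1,0)$.

*Step 1: an $L^2$ bound on $\mathcal B$.* Let $x_k=\delta_kw_k$ with $w\in\mathcal B$, and let $c=\Theta^{-1}(x)$. The $\delta_k$ are nonincreasing, so Lemma 1(a) gives $|c_k|\le C\epsilon^k$ and $c_d<0$.

The polynomial $\zeta^d+\sum_kc_k\zeta^{d-k}$ therefore has a real root, and all its roots have modulus at most $C\epsilon$. A real polynomial with a real root has real factors of every degree up to its own. So this polynomial is a product of real monic polynomials of degrees $m=\lfloor d/2\rfloor$ and $d-m$. That is, $x=\Theta(c(a,b))$ for some $(a,b)$ with $[a,b]\le C\epsilon$.

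By Lemma 1(c), the Jacobian determinant of $(a,b)\mapsto x$ is at most $C\epsilon^{\lfloor d^2/4\rfloor}$ in absolute value on $\{[a,b]\le C\epsilon\}$. The area formula, Lemma 1(b), and Lemma 3(b) give
$$\Big(\prod_k\delta_k\Big)\int_{\mathcal B}\tilde f^2\,dw\le C\epsilon^{\lfloor d^2/4\rfloor}\int(f\circ r)^2d\sigma\le C\epsilon^{\lfloor d^2/4\rfloor}.\tag{8}$$

*Step 2: from the box to the derivative.* Since $\delta_k\le n^{-1/2}$, Lemma 3(c) gives $|\tilde f(w)|\le Cn^{d/4}e^{C|w|^2}$ for complex $w$ with $|w|\le\sqrt n/C$.

Fix $\eta>0$ and set $s:=\lceil\eta\log n\rceil$. Let $\tilde f_s$ be the Taylor polynomial of $\tilde f$ of degree $s$ at zero. For $w\in\mathcal B$, apply Cauchy's estimate to $t\mapsto\tilde f(tw)$ on the circle $|t|=\sqrt s$. This yields
$$\sup_{\mathcal B}|\tilde f-\tilde f_s|\le Cn^{d/4}(C/s)^{s/2},$$
which decays faster than every power of $n$.

For large $n$ we have $s\ge|\beta|$. Applying (F) to $\tilde f_s$ shows that, for every fixed $K$,
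$$|\partial^\beta\tilde f(0)|^2\le Cn^{C\eta}\int_{\mathcal B}\tilde f^2dw+O(n^{-K}).$$
Now use (8) and $\partial^\beta\tilde f(0)=\partial^\beta f(0)\prod_k\delta_k^{\beta_k}$, with $K$ large:
$$|\partial^\beta f(0)|^2\le Cn^{C\eta}\,\epsilon^{\lfloor d^2/4\rfloor}\prod_k\delta_k^{-2\beta_k-1}+o(1)=Cn^{C\eta+\Lambda_T(\beta)/2}+o(1).$$
The constant in the exponent does not depend on $\eta$, and $\eta$ is arbitrary. ∎

## References

Axler, S., P. Bourdon, and W. Ramey (2001). *Harmonic Function Theory*, 2nd ed. Springer.

Barankin, E. W. (1949). Locally best unbiased estimates. *Annals of Mathematical Statistics* 20.

Beinert, R., and G. Plonka (2015). Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes. *Journal of Fourier Analysis and Applications* 21.

Cai, T. T., and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

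Dhaene, G., and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. *Review of Economic Studies* 82.

Hurwicz, L. (1950). Least-squares bias in time series. In T. C. Koopmans (ed.), *Statistical Inference in Dynamic Economic Models*. Wiley.

Jochmans, K., and M. Weidner (2019). Inference on a distribution from noisy draws. arXiv:1803.04991.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Marriott, F. H. C., and J. A. Pope (1954). Bias in the estimation of autocorrelations. *Biometrika* 41.

Mavroeidis, S., Y. Sasaki, and I. Welch (2015). Estimation of heterogeneous autoregressive parameters with short panel data. *Journal of Econometrics* 188.

Okui, R., and T. Yanagi (2019). Panel data analysis with heterogeneous dynamics. *Journal of Econometrics* 212. arXiv:1803.09452.

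Olkin, I., and J. W. Pratt (1958). Unbiased estimation of certain correlation coefficients. *Annals of Mathematical Statistics* 29.

Pesaran, M. H., and R. Smith (1995). Estimating long-run relationships from dynamic heterogeneous panels. *Journal of Econometrics* 68.

Pesaran, M. H., and L. Yang (2024). Heterogeneous autoregressions in short T panel data models. arXiv:2306.05299.

Robinson, P. M. (1978). Statistical inference for a random coefficient autoregressive model. *Scandinavian Journal of Statistics* 5.

Song, M., S. Lee, and S. Ng (2026). Empirical Bayes estimation in heterogeneous coefficient panel models. arXiv:2601.07059.

Tang, X., and P. Yu (2026). Estimation of random-coefficient dynamic panel data models with a fixed T. arXiv:2608.23988.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. (1991). On differentiable functionals. *Annals of Statistics* 19.

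Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.
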